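\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\title{\bfseries Generalization with Spectral Norms Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A neural network is spectrally normalized if each weight matrix has spectral norm at most one. Such a network is $1$-Lipschitz, so $2^{O(d)}$ samples give uniform convergence at constant accuracy in $d$ dimensions. For deep ReLU networks, the known polynomial bounds also restrict the width or a second matrix norm. We show that neither restriction is needed when the features have independent coordinates. Networks of depth $D$ and unlimited width have Rademacher complexity at most $\eps$ after $(d/\eps)^{O(\eps^{-2}\log(D/\eps))}$ samples. The bound holds for all $1$-Lipschitz scalar activations and extends to Lipschitz images of independent variables. On the Boolean cube, the sample complexity is exactly $d^{\Theta(\eps^{-2}\log D)}$ when $\eps$ is small, $D\ge\eps^{-5}$, and $d$ is large.

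For arbitrary feature distributions the answer is very different. ReLU networks of depth $(\log d)^{O(1)}$ shatter $2^{d/4}$ points with constant margin. At this depth, the sample complexity is therefore $d^{\Theta(\log\log d)}$ on the cube and $2^{\Theta(d)}$ in the worst case.
\end{abstract}

\section{Introduction}
A spectral norm constraint limits how much one layer can stretch its input. If every layer satisfies it, the network is Lipschitz and its margins certify robustness. The product of the spectral norms is also the leading factor in standard generalization bounds~\cite{bft,nbs}. Those bounds contain a second factor that can grow polynomially with the width.

Vardi, Shamir, and Srebro~\cite{vss} showed that some second factor is necessary for ReLU networks. Their construction lets the input dimension grow with the width. They single out the regime in which the dimension is a separate parameter as open, already for one hidden layer under Frobenius constraints. With spectral constraints alone, a width-free bound follows by treating the network as an arbitrary Lipschitz function, but it is exponential in the dimension. We ask whether the layered structure removes this exponential dependence.

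\subsection{Main theorems}
We first give the upper bound for independent features and its matching lower bound. We then turn to arbitrary feature distributions.

\paragraph{Networks and sample complexity.}
Let $\Ball^d$ be the Euclidean unit ball. The class $\mathcal N_{d,D}$ consists of the functions
\[
 f(x)=w^\top h_{D'}+b,\qquad h_0=x,\qquad
 h_l=\sigma_l(W_lh_{l-1}+b_l)\quad(1\le l\le D'),
\]
where $D'\le D$, $\|w\|\le1$, and every $W_l$ has spectral norm at most one. Each $\sigma_l$ applies a $1$-Lipschitz scalar function to each coordinate. These functions may differ between neurons. Widths and biases are arbitrary.

For a law $\mu$ on $\Ball^d$, independent $X_i\sim\mu$, and independent uniform signs $s_i$, put
\[
 \Rad_n(\mu,D)=\E\sup_{f\in\mathcal N_{d,D},\ f(0)=0}\
 \frac1n\sum_{i=1}^ns_if(X_i).
\]
The \emph{sample complexity} $n_\eps(\mu,D)$ is the least $n_0$ such that $\Rad_n(\mu,D)\le\eps$ for all $n\ge n_0$. Logarithms are natural unless a base is shown.

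\paragraph{Independent features.}
\begin{theorem}[A polynomial bound at every width]\label{thm:upper}
Let $Z_1,\ldots,Z_m$ be independent real random variables with $\sum_i\Var(Z_i)\le1$ and $\E Z_i^4\le3$. Let $G:\R^m\to\Ball^d$ be $1$-Lipschitz, and let $\mu$ be the law of $G(Z)$. For every $D\ge1$ and $0<\eps\le1/2$,
\[
 n_\eps(\mu,D)\le(m/\eps)^{C\eps^{-2}\log(D/\eps)},
\]
where $C$ is a numerical constant. In particular, this holds with $m=d$ for every product law on $\Ball^d$.
\end{theorem}

\begin{theorem}[The exponent is optimal]\label{thm:cube}
There are constants $c,\eps_0>0$ with the following property. Let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$. If $\eps\le\eps_0$, $D\ge\eps^{-5}$, and $\eps^{-2}\log D\le d^{1/3}$, then
\[
 n_\eps(\mu,D)\ge d^{\,c\eps^{-2}\log D}.
\]
The bound holds even if every activation is ReLU.
\end{theorem}
In this range, the two theorems give $n_\eps(\mu,D)=d^{\Theta(\eps^{-2}\log D)}$.

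\paragraph{Arbitrary features.}
A class \emph{shatters} a finite set with margin $\gamma$ if, for every labeling $y$ of that set by signs, some member $f$ satisfies $y(x)f(x)\ge\gamma$ at all its points.

\begin{theorem}[Exponential capacity at polylogarithmic depth]\label{thm:worst}
There are constants $\gamma,A>0$ such that, for all sufficiently large $d$, spectrally normalized ReLU networks of depth at most $(\log d)^A$ shatter at least $2^{d/4}$ unit vectors in $\R^d$ with margin $\gamma$. Consequently, for every fixed $\eps\le\gamma/2$ and every $D\ge(\log d)^A+2$,
\[
 \sup_\mu n_\eps(\mu,D)=2^{\Theta(d)}.
\]
\end{theorem}

The worst case already differs from the cube at bounded depth.

\begin{theorem}[Growth of the exponent with depth]\label{thm:fixed}
For every integer $2\le k\le\frac14\log_2d$, there is a set of at least $d^{k/2}$ unit vectors in $\R^d$ that spectrally normalized networks shatter with margin $1/13$. Depth $O(\log k)$ suffices with absolute-value activations, and depth $O(\log^2k)$ suffices with ReLU.
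\end{theorem}

\subsection{Significance and comparison}

\paragraph{Width is not needed for a polynomial bound.}
At fixed depth and accuracy, Theorem~\ref{thm:upper} is polynomial in the dimension. It permits nonsmooth activations and unbounded Frobenius norms. It is not a consequence of the Lipschitz constant: exponentially many random points of the cube are separated by a constant distance, so Lipschitz functions fit all their labelings with constant margin. The theorem shows that constraining each layer is much stronger than constraining the whole function.

\paragraph{Depth has two different prices.}
On the cube, doubling the exponent of $d$ requires raising the depth to a constant power. In the worst case, the exponent is at least $2^{\Omega(D)}$ for absolute-value networks and $2^{\Omega(\sqrt D)}$ for ReLU networks, for large fixed $D$. By polylogarithmic depth the worst case reaches the exponential order of the full Lipschitz class.

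\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Depth & Uniform cube & Worst feature distribution\\
\midrule
Large constant $D$ & $d^{\Theta(\log D)}$ & at least $d^{\,2^{\Omega(D)}}$\\
$(\log d)^A+2$ & $d^{\Theta(\log\log d)}$ & $2^{\Theta(d)}$\\
$d^{\Theta(1)}$ & $d^{\Theta(\log d)}$ & $2^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of $\mathcal N_{d,D}$ at a small fixed accuracy, as $d\to\infty$. The width is unrestricted in every entry.}
\end{table}

\paragraph{What is and is not settled.}
We determine the sample complexity, up to a constant in the exponent, for the cube in the range of Theorem~\ref{thm:cube} and for the worst distribution from polylogarithmic depth onward. We do not prove a distribution-free polynomial upper bound at bounded depth. The results are asymptotic, and the constants in Theorem~\ref{thm:worst} are very poor. No training algorithm is analyzed.

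\subsection{Related work}
\paragraph{Norm-based generalization.}
The bounds of~\cite{bft,nbs,grs}, and the recent size-independent bound of~\cite{frob}, use Frobenius or $(2,1)$ norms. Vardi, Shamir, and Srebro~\cite{vss} prove that spectral norms suffice for one hidden layer with sufficiently smooth activations and for deep networks with power activations. Their ReLU lower bound, like that of Daniely and Granot~\cite{dg}, is polynomial in the input dimension. Bounds that use only the Lipschitz constant are exponential in the dimension~\cite{lb,bethune}. The law of robustness~\cite{bs} also limits the fitting of random labels, but it becomes vacuous as the number of parameters grows.

\paragraph{Expressivity of normalized networks.}
Anil, Lucas, and Grosse~\cite{alg} asked whether spectrally normalized networks approximate all $1$-Lipschitz functions. Goujon~\cite{goujon} and Murari, Furuya, and Sch\"onlieb~\cite{mfs} recently proved that they do. Rates for GroupSort networks are studied in~\cite{gkl}. Universality gives exponential sample complexity at unrestricted depth. It cannot give Theorem~\ref{thm:worst}, since Theorem~\ref{thm:upper} shows that polylogarithmic depth is far from universal.

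\paragraph{Energies, factorizations, and codes.}
Bateni et al.~\cite{bateni} bound the Rademacher complexity of Lipschitz postprocessings through their contraction of a graph Dirichlet energy. Their energy is exact and lives on at most $d+1$ affinely independent points. We use this contraction principle with an energy that is contracted only approximately. The passage from sample to population is a dense-model argument of the kind studied in~\cite{rttv}.

Our certificates are nonnegative factorizations of slack matrices, as in the theory of extended formulations~\cite{yannakakis,ffgt}. We measure their norm and ignore their size. To turn them into networks, we adapt the reusable catalyst of Belovs and Yolcu~\cite{by} from quantum query complexity. The shattered sets are expander codes~\cite{tanner,ss}. O'Donnell and Schramm~\cite{os} showed that local inequalities can certify spectral expansion. Our version uses the classical negative-type inequality~\cite{dl} on a specially chosen graph.

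\paragraph{Organization.}
Section~\ref{sec:model} collects examples and elementary consequences. Section~\ref{sec:tech} describes the arguments. Appendix~\ref{app:upper} proves the upper bound. Appendix~\ref{app:cert} converts certificates into networks, and Appendices~\ref{app:cube} and~\ref{app:codes} construct the certificates for the lower bounds.

\section{Model, Examples, and Consequences}\label{sec:model}

\subsection{Architectures and distributions}
The activation class is closed under $\sigma\mapsto\sigma(c\,\cdot)/c$. Thus a network whose spectral norms have product $L$ is $L$ times a normalized network, and Theorem~\ref{thm:upper} applies to it with accuracy $\eps/L$.

MaxMin activations~\cite{alg} are covered: after a rotation, they act as the identity on one coordinate and the absolute value on the other. So are the residual layers $h\mapsto h-2W^\top(Wh+b)_+$ of~\cite{meunier}, where $\|W\|\le1$. To see this, stack $W$ above $(I-W^\top W)^{1/2}$ to obtain an isometry $V$. Apply $t\mapsto t-2(t+b_i)_+$ on the first block of $Vh$ and the identity on the second, and then multiply by $V^\top$.

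Theorem~\ref{thm:upper} includes Lipschitz generators applied to $N(0,I_m/m)$. It is also stable under transport. Since all networks are $1$-Lipschitz, every coupling of $X\sim\mu$ and $X'\sim\mu'$ gives
\begin{equation}\label{eq:transport}
 |\Rad_n(\mu,D)-\Rad_n(\mu',D)|\le\E\|X-X'\|.
\end{equation}

\subsection{Consequences for learning}
By symmetrization and contraction, the expected largest excess of population risk over empirical risk is at most $2\Rad_n$. This holds over the networks with $f(0)=0$, for every loss that is $1$-Lipschitz in the prediction and for arbitrary labels.

In the other direction, two ReLU layers of width one clip an output to $[-\gamma,\gamma]$, by the formula $\gamma-(2\gamma-(t+\gamma)_+)_+$. A shattered set of size $N$ therefore carries every labeling by $\pm\gamma$ exactly. Under the uniform law on that set and a random labeling, every learner with at most $N/2$ examples has expected absolute error at least $\gamma/2$. Hence Theorems~\ref{thm:worst} and~\ref{thm:fixed} are also lower bounds for arbitrary learners with noiseless labels.

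\begin{lemma}[Shattering and Rademacher complexity]\label{lem:rad}
Let $n\ge16$. Suppose that, with probability at least $3/4$, the $n$ sample points are distinct and are shattered with margin $\gamma$ at depth $D-2$. Then $\Rad_n(\mu,D)>\gamma/2$. Conversely, $n_\eps(\mu,D)\le\lceil4\eps^{-2}(6/\eps)^d\rceil$ for all $\mu,D$ and $\eps\le1$.
\end{lemma}
\begin{proof}
On the stated event, choose a clipped network with $f(X_i)=\gamma s_i$. The function $f-f(0)$ has correlation at least $\gamma(1-|\frac1n\sum_is_i|)$, whose mean is at least $3\gamma/4$. Off the event, use the zero function. This gives $\Rad_n\ge9\gamma/16$.

For the converse, move each sample point to an $\eps/2$-net of size $M\le(6/\eps)^d$. Since $|f|\le1$ on the ball, Cauchy--Schwarz gives $\Rad_n\le\eps/2+\sqrt{M/n}$.
\end{proof}

\section{Our Approach and Techniques}\label{sec:tech}

\subsection{The upper bound: one energy for all layers}
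\paragraph{Ask for contraction only by scalar maps.}
Let $Q$ be a positive semidefinite quadratic form on sample vectors that vanishes on constants. Sum it over the neurons of a layer. An affine map of norm at most one cannot increase this sum, whatever the width. If $Q$ is a graph energy with nonnegative edge weights, activations cannot increase it either. But then no Lipschitz map can increase it, so it cannot separate networks from Lipschitz functions.

We instead construct a form satisfying
\[
 Q(\sigma(u))\le Q(u)+2\eta\Var_n(u)
\]
for scalar $1$-Lipschitz $\sigma$, where $\Var_n$ is the sample variance. The variances in a layer sum to at most one. Each layer therefore adds at most $2\eta$ to the energy.

\paragraph{Truncate the noise operator.}
On a product space, resampling an $\eps^2$ fraction of the coordinates defines a true graph energy. We truncate its transition operator at degree $k$ and restrict it to the sample. The truncation costs $\eta\approx e^{-\eps^2k}$, so degree $k\approx\eps^{-2}\log(D/\eps)$ suffices. The restriction is accurate once the sample size is polynomial in the number of degree-$k$ monomials. Small energy then forces every network to lie near one low-dimensional subspace on the sample.

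\subsection{The lower bounds: certify a minimum distance}
\paragraph{Factor the slack.}
A set with minimum distance $4\gamma$ has nonnegative slack $\|x-x'\|^2-16\gamma^2$ at distinct points. Suppose the slack is an inner product of nonnegative vectors of small norm. These vectors describe the two sides of a family of activations. We show that one such family, reused over many layers, fits any labeling. The depth depends only on the norm of the factorization.

\paragraph{Divide by a random walk.}
Let $K(x,x')$ be the fraction of coordinates on which two codewords agree. Local constraints often prove
\[
 (1-K)(1-\delta-K)\ge0.
\]
Dividing by $1-K$ gives minimum distance $\delta$, but division is not an operation on factorizations. Applied to $K^i$ and multiplied by $K^{r-i}$, however, the inequality bounds $K^r$ by an average of $K^{r-i}$ and $K^{r+i}$, with more weight on the latter. This is a biased random walk on exponents. With steps proportional to $r$, it reaches exponent $J$ in $O(\log J)$ steps with constant probability. A large power of $K$ tests equality.

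\paragraph{Make expansion locally checkable.}
For expander codes, the quadratic inequality comes from the expansion of a graph. We choose a graph on $2^\ell$ vertices whose expansion follows from inequalities involving only $O(\log\ell)$ vertices each. Their factorization norms are polynomial in $\ell$. Three rounds of the code construction reduce the innermost code to a length at which exhaustive checking is cheap.

\section{Further Questions}
Is the distribution-free sample complexity polynomial in $d$ at every fixed depth and accuracy? By Theorem~\ref{thm:fixed}, its exponent would have to grow at least exponentially with the depth. Does depth $O(\log d)$ already give $2^{\Omega(d)}$ shattered points? Does Theorem~\ref{thm:upper} extend to all log-concave laws on the ball?

\appendix

\section{Proof of the upper bound}\label{app:upper}

\subsection{Reduction to a finite product space}
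Put $q=\lceil224m/\eps^2\rceil^2$. Clip each $Z_i$ to $[-q^{1/4},q^{1/4}]$. The fourth-moment bound makes the mean squared change at most $3/\sqrt q$.

Write the clipped variable as a nondecreasing function of a uniform variable on $(0,1)$, and average that function over each of $q$ equal subintervals. Its oscillations on these intervals sum to at most $2q^{1/4}$, so the second mean squared change is at most $4/\sqrt q$. Neither step increases the variance.

The resulting feature is $g(\zeta)\in\Ball^d$, with $\zeta$ uniform on $\Omega=[q]^m$. By \eqref{eq:transport}, the replacement changes $\Rad_n$ by at most $\sqrt{14m/\sqrt q}\le\eps/4$.

We use the orthogonal decomposition by degree on $\Omega$~\cite[Chapter 8]{od}. Let $g^{=j}$ be the degree-$j$ part of $g$, and let $\zeta^{(i)}$ be $\zeta$ with coordinate $i$ resampled. Since $G$ is $1$-Lipschitz,
\begin{equation}\label{eq:influence}
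 \sum_jj\,\E\|g^{=j}\|^2
 =\frac12\sum_i\E\|g(\zeta)-g(\zeta^{(i)})\|^2\le1.
\end{equation}
Fix an integer $k\ge1$ and $0<\rho<1$. Let $V\subseteq L^2(\Omega)$ be the space of functions of degree at most $k$, with orthogonal projection $\Pi$ and dimension $M\le(mq)^k$. Let $T$ be the Markov operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. It multiplies degree $j$ by $\rho^j$. In particular, $\|T(I-\Pi)\|\le\rho^k$.

\subsection{An approximately contracted energy}
Draw $\zeta_1,\ldots,\zeta_n$ independently, and give $\R^n$ the inner product $\ip uv_n=\frac1n\sum_iu_iv_i$. Let $R:V\to\R^n$ be restriction to the sample. Let $\delta$ be the supremum, over unit vectors $p\in V$, of the quadratic Wasserstein distance $W_2$ between the sample law and the population law of $p$.

\begin{lemma}[Sampling error]\label{lem:delta}
We have $\E\delta\le CM^{3/4}n^{-1/4}$.
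\end{lemma}
\begin{proof}
The space $V$ is invariant under translations of $(\mathbb Z/q\mathbb Z)^m$. The sum of the squares of an orthonormal basis is therefore the constant $M$, so $|p|\le\sqrt M$ for unit $p$. Let $F_n,F$ be the two distribution functions of $p$. Then
\[
 W_2^2\le2\sqrt M\,W_1=2\sqrt M\int|F_n-F|\le4M\sup|F_n-F|.
\]
Since $V$ contains the constants, the sets $\{p\le t\}$ form a class of VC dimension at most $M$. The expected uniform deviation of empirical frequencies over such a class is at most $C\sqrt{M/n}$~\cite[Theorem 8.3.23]{vershynin}. Jensen's inequality finishes the proof.
\end{proof}

For now, fix a sample with $\delta\le1$. Means and $L^2$ norms are $1$-Lipschitz in $W_2$. Thus $\|R\|\le1+\delta$ and $\|R^*R-I\|\le3\delta$, and the sample mean of each $p\in V$ is within $\delta\|p\|$ of its population mean. Put
\[
 B=RTR^*,\qquad\eta=\rho^k+3\delta.
\]

\begin{lemma}[Approximate rearrangement]\label{lem:rearrange}
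If $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$, then
\[
 \ip u{Bv}_n\le\ip uv_n+\eta\|u\|_n\|v\|_n.
\]
\end{lemma}
\begin{proof}
Assume $\|u\|_n=\|v\|_n=1$. Given $p\in V$, couple a uniform index $i$ with a uniform $\zeta$ so that $\E(p(\zeta_i)-p(\zeta))^2\le\delta^2\|p\|^2$. The function $\widetilde u=\E[u_i\mid\zeta]$ has norm at most one and satisfies
\[
 \ip u{Rp}_n\le\ip{\widetilde u}p+\delta\|p\|.
\]
Apply this with $p=TR^*v$, whose norm is at most two. Apply it again to $v$ and $p'=T\Pi\widetilde u$, obtaining $\widetilde v$. This gives
\[
 \ip u{Bv}_n\le\ip{\widetilde u}{TR^*v}+2\delta
 =\ip v{Rp'}_n+2\delta
 \le\ip{\widetilde v}{T\Pi\widetilde u}+3\delta
 \le\ip{\widetilde v}{T\widetilde u}+\eta.
\]
Draw a pair $(\zeta,\zeta')$ from the Markov kernel $T$. Then draw indices $i$ and $i'$ conditionally independently from the two couplings. Both indices are uniform, and $\ip{\widetilde v}{T\widetilde u}=\E u_iv_{i'}$. The rearrangement inequality bounds this by $\ip uv_n$.
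\end{proof}

Let $u^\circ$ be $u$ minus its sample mean, so $\Var_n(u)=\|u^\circ\|_n^2$. Define
\[
 Q(u)=(1+\delta)^2\|u^\circ\|_n^2-\ip{u^\circ}{Bu^\circ}_n.
\]
Let $P$ project orthogonally onto $R(V)$, which contains the constants. Since $0\preceq B\preceq(1+\delta)^2P$,
\begin{equation}\label{eq:Q}
 \|(I-P)u\|_n^2\le Q(u)\le4\|u\|_n^2.
\end{equation}
For vector-valued functions on the sample, $Q$ and $\Var_n$ denote sums over coordinates.

\begin{lemma}[Energy of a network]\label{lem:energy}
Every $f\in\mathcal N_{d,D}$ satisfies
\[
 Q(f\circ g)\le2(1-\rho)+84\delta+8\|g-\Pi g\|_n^2+2D\eta.
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be a $1$-Lipschitz scalar function, and put $a=(u+\sigma(u))^\circ$ and $b=(u-\sigma(u))^\circ$. Both are nondecreasing functions of $u$, and $\ip ab_n=\Var_n(u)-\Var_n(\sigma(u))\ge0$. Lemma~\ref{lem:rearrange} gives
\[
 Q(u)-Q(\sigma(u))=(1+\delta)^2\ip ab_n-\ip a{Bb}_n
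 \ge-\eta\|a\|_n\|b\|_n\ge-2\eta\Var_n(u).
\]
The last step uses $\frac12(\|a\|_n^2+\|b\|_n^2)=\Var_n(u)+\Var_n(\sigma(u))$.

Each preactivation vector is a $1$-Lipschitz image of points in the unit ball, so its total variance is at most one. Since $Q$ is positive semidefinite and ignores constants, $Q(Wh+b)\le Q(h)$ whenever $\|W\|\le1$. Induction over the layers gives $Q(f\circ g)\le Q(g)+2D\eta$.

It remains to bound the input energy. Let $p\in V$ have population mean zero, and subtract its sample mean to obtain $\bar p$. Then $\|\bar p\|^2\le2\|p\|^2$, and $R^*R\bar p$ is within $3\delta\|\bar p\|$ of $\bar p$. Hence
\[
 Q(Rp)\le\big((1+\delta)^4+6\delta\big)\|\bar p\|^2-\ip{\bar p}{T\bar p}
 \le\ip p{(I-T)p}+42\delta\|p\|^2.
\]
Summing over the coordinates of $\Pi g-\E g$ and using \eqref{eq:influence} gives $Q(\Pi g)\le1-\rho+42\delta$. Finally, $Q(g)\le2Q(\Pi g)+2Q(g-\Pi g)$, and \eqref{eq:Q} bounds the last term.
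\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $f(0)=0$, the sample vector $u$ of $f\circ g$ has $\|u\|_n\le1$. By \eqref{eq:Q},
\[
 \ip su_n\le\|Ps\|_n+\sqrt{Q(u)},
\]
and $\E_s\|Ps\|_n\le\sqrt{M/n}$. When $\delta>1$, use the trivial bound $\ip su_n\le1\le\sqrt{84\delta}$. By \eqref{eq:influence}, $\E\|g-\Pi g\|_n^2\le1/k$. Lemma~\ref{lem:energy} and Jensen's inequality now give
\[
 \Rad_n(\mu,D)\le\frac\eps4+\sqrt{\frac Mn}
 +\sqrt{2(1-\rho)+\frac8k+2D\rho^k+(84+6D)\E\delta}.
\]
Take $1-\rho=\eps^2/32$ and $k=\lceil128\eps^{-2}\log(32D/\eps^2)\rceil$. Each of the first three terms under the last root is at most $\eps^2/16$. By Lemma~\ref{lem:delta}, so is the fourth once $n\ge C'M^3(D/\eps^2)^4$. In that case also $\sqrt{M/n}\le\eps/4$. Substituting $M\le(mq)^k$ proves the bound.

For a product law on $\Ball^d$, take $Z=X$ and let $G$ be projection onto the ball.
\end{proof}

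\section{From distance certificates to networks}\label{app:cert}

\subsection{The cost of a kernel}
Let $\X$ be finite. A kernel $S:\X\times\X\to\R$ has \emph{cost at most $C$} if
\[
 S(x,x')=\ip{a(x)}{b(x')}
\]
for finite-dimensional vectors with nonnegative entries and $\|a(x)\|^2,\|b(x)\|^2\le C$. Write $S\ge_CS'$ if $S-S'$ has cost at most $C$.

From now on, products and powers of kernels are entrywise. We write $1$ for the constant kernel and $I$ for the equality kernel. Scaling, concatenation, and tensor products of the vectors show that costs scale with nonnegative multiples, add under sums, and multiply under products. Composing both arguments with a map does not increase the cost.

A \emph{view} is any function $U$ on $\X$. Its kernel is $E_U(x,x')=\mathbf 1\{U(x)=U(x')\}$. All random views below have finitely supported laws.

\begin{lemma}[Basic costs]\label{lem:cost}
\begin{enumerate}
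\item[(a)] The kernels $E_U$ and $1-E_U$ have costs at most $1$ and $2$.
\item[(b)] A kernel that is a function of $E_{U_1},\ldots,E_{U_t}$ and has entries in $[0,1]$ has cost at most $3^t$.
\item[(c)] A kernel with entries in $[0,\nu]$ has cost at most $\nu\sqrt{|\X|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $E_U$, use the indicator vector of $U(x)$. For its complement, color the values of $U$ by a uniformly random map $c$ into $\{0,1\}$. Then $1-E_U$ is the $L^2$ inner product of $2\cdot\mathbf 1\{c(U(x))=0\}$ and $2\cdot\mathbf 1\{c(U(x'))=1\}$, and both have squared norm two.

For (b), expand over the equality patterns that occur. A pattern with $i$ inequalities costs at most $2^i$, and $\sum_i\binom ti2^i=3^t$. For (c), pair the standard basis vectors with the columns of the kernel, and rescale to balance their norms.
\end{proof}

\subsection{Reusing one family of activations}
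\begin{lemma}[Realization]\label{lem:realize}
Let $\X\subset\R^d$ be finite, let $F:\X\to\R$, and suppose that
\[
 S(x,x')=\|x-x'\|^2-|F(x)-F(x')|^2
\]
has cost at most $C$. For every $D\ge1$, some absolute-value network in $\mathcal N_{d,D}$ has squared error at most $C/(4D)$ at every point of $\X$. Some ReLU network in $\mathcal N_{d,D}$ has squared error at most $C/(2\sqrt D)$ at every point of $\X$.
\end{lemma}
\begin{proof}
Let $a,b$ factor $S$. Its diagonal vanishes, so $a(x)$ and $b(x)$ have disjoint supports. Write $\Delta$ for the difference between the values at $x$ and $x'$. Symmetry of $S$ gives $-\ip{\Delta a}{\Delta b}=2S$. Define
\[
 \begin{aligned}
 t&=(a-b)/\sqrt8,&e&=0&&\text{if }\sigma=|\cdot|,\\
 t&=(D^{1/4}a-D^{-1/4}b)/2,\quad&e&=D^{-1/4}b/2\quad&&\text{if }\sigma=\mathrm{ReLU}.
 \end{aligned}
\]
In the first case $\sigma(t)=(a+b)/\sqrt8$, and in the second $\sigma(t)=D^{1/4}a/2$. In both, expansion gives $\|\Delta t\|^2=\|\Delta\sigma(t)\|^2+\|\Delta e\|^2+S$. Equivalently,
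\[
 \|\Delta x\|^2+\|\Delta e\|^2+\|\Delta\sigma(t)\|^2=|\Delta F|^2+\|\Delta t\|^2.
\]
Configurations with equal pairwise distances are related by an isometry of their affine hulls. Composing with orthogonal projection gives an affine map $\Lambda$, with linear part of norm at most one, such that
\[
 \Lambda\big(x,e(x),\sigma(t(x))\big)=\big(F(x),t(x)\big)\qquad(x\in\X).
\]

Consider a circuit with $D$ registers and one workspace. At step $l$, it applies $v\mapsto\Lambda(\sqrt D\,v)/\sqrt D$ to register $l$ and the workspace. It then applies $\sigma$ to the workspace. Other registers are unchanged. The output is $D^{-1/2}$ times the sum of the final registers. Every linear part has norm at most one.

Suppose each register starts at $(x,e(x))/\sqrt D$ and the workspace at $\sigma(t(x))/\sqrt D$. By positive homogeneity, each step restores the workspace and leaves $F(x)/\sqrt D$ in its register. The output is exactly $F(x)$.

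Start instead with registers $(x,0)/\sqrt D$ and a zero workspace. This initialization is a linear isometry in $x$. Since the circuit is $1$-Lipschitz, its squared error is at most
\[
 \|e(x)\|^2+\|\sigma(t(x))\|^2/D.
\]
This is at most $C/(4D)$ in the first case and $C/(2\sqrt D)$ in the second.

Finally, implement each identity activation by adding a large bias, applying $\sigma$, and subtracting the bias in the next affine map. This is exact on the finite input set and leaves all spectral norms unchanged.
\end{proof}

\begin{corollary}[Certified distance implies shattering]\label{cor:shatter}
Suppose $\|x-x'\|^2\ge_C16\gamma^2(1-I)$ on a finite set $\X\subset\R^d$, and put $H=C/\gamma^2+32$. Then $\X$ is shattered with margin $\gamma$ by absolute-value networks of depth $\lceil H\rceil$ and by ReLU networks of depth $\lceil H^2\rceil$.
\end{corollary}
\begin{proof}
For a labeling $y$, take $F=2\gamma y$. Its slack is
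\[
 \big[\|x-x'\|^2-16\gamma^2(1-I)\big]+16\gamma^2(1-I)E_y,
\]
which has cost at most $H\gamma^2$. Lemma~\ref{lem:realize} gives error at most $\gamma$ at the stated depths.
\end{proof}

\section{The matching lower bound on the cube}\label{app:cube}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Set
\[
 \ell=\lfloor1/(128\eps^2)\rfloor,\qquad
 h=\lfloor\tfrac14\log_3D\rfloor,\qquad
 n=\lfloor d^{\ell h/400}\rfloor.
\]
For small $\eps_0$, we have $\ell\ge32$, $h\ge100$, and $n\ge16$. The hypothesis on $d$ gives $n^2e^{-\sqrt d/2}\le1/4$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all pairs among $n$ samples satisfy $|\ip x{x'}|\le d^{-1/4}$. Fix such a sample $\X$.

Put $z=\ip x{x'}$ and $w=z^\ell$. If $\chi$ is the product of the signs of $i$ independent uniform coordinates, then $z^i=\E(2E_\chi-1)$. Thus $1\pm z^i$ has cost at most four for every $i\ge0$. In particular,
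\begin{equation}\label{eq:power}
 \ell(1-z)-(1-w)=(1-z)\sum_{i=0}^{\ell-1}(1-z^i)\ge_{16\ell}0.
\end{equation}

Take $h$ independent parities $\chi_i$ of length $\ell$. Put $\xi_i=2E_{\chi_i}-1$, and let $\bar\xi$ be their average. For a fixed pair of points, the $\xi_i$ are independent signs with mean $w$. Therefore
\[
 \tfrac12-w=S-\kappa(w),\qquad S=\E(\tfrac12-\bar\xi)_+,
\]
where $\kappa$ is the polynomial
\[
 \kappa(w)=2^{-h}\sum_{\xi\in\{\pm1\}^h}(\bar\xi-\tfrac12)_+\prod_{i=1}^h(1+\xi_iw)
 =\sum_j\kappa_jw^j.
\]
Lemma~\ref{lem:cost}(b) bounds the cost of $S$ by $\frac32\cdot3^h$. Hoeffding's inequality gives $|\kappa_j|\le e^{-h/8}\binom hj$, and hence $\sum_j|\kappa_j|16^{-j}\le e^{-h/16}$. The low coefficients consequently satisfy
\[
 \omega:=\sum_{j\le h/100}|\kappa_j|\le16^{h/100}e^{-h/16}\le e^{-h/30}\le\tfrac18.
\]
Off the diagonal, $|w|\le d^{-\ell/4}\le1/256$, so $16|w|\le d^{-\ell/8}$. There the remainder $r=\sum_{j>h/100}\kappa_jw^j$ satisfies
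\[
 |r|\le\nu:=d^{-\ell h/800}\le\min\{1/16,\ n^{-1/2}\}.
\]

Now use the identity
\[
 \tfrac34-w=S+\sum_{j\le h/100}\big(|\kappa_j|-\kappa_jw^j\big)
 +\big(\tfrac14-\omega-\nu\big)+(\nu-r).
\]
The first three terms have costs at most $\frac32\cdot3^h$, $\frac12$, and $\frac14$. By Lemma~\ref{lem:cost}(c), $(1-I)(\nu-r)$ has cost at most two. Multiplying the identity by $1-I$, and using $w=1$ on the diagonal, gives
\[
 1-w\ge_{4\cdot3^h}\tfrac14(1-I).
\]
Since $\|x-x'\|^2=2(1-z)$, combining this with \eqref{eq:power} yields
\[
 \|x-x'\|^2\ge_{32+8\cdot3^h/\ell}\frac{1-I}{2\ell}.
\]
Corollary~\ref{cor:shatter} gives margin $(32\ell)^{-1/2}\ge2\eps$ at ReLU depth
\[
 O\big((\ell+3^h)^2\big)=O\big(\eps^{-4}+\sqrt D\big).
\]
For small $\eps_0$, this is at most $D-2$. Lemma~\ref{lem:rad} gives $\Rad_n(\mu,D)>\eps$. Hence $n_\eps(\mu,D)\ge d^{\ell h/400}$, as required.
\end{proof}

\section{Codes with inexpensive distance certificates}\label{app:codes}

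\subsection{Division by a random walk}
The \emph{agreement kernel} of a random view $U$ is $K=\E E_U$. Its tensor power on $\X^j$ is
\[
 K^{\otimes j}(x,x')=\prod_{l=1}^jK(x_l,x'_l).
\]
This is the agreement kernel of $j$ independent views, one for each argument. Call $K$ \emph{$(\theta,C)$-certified} if
\[
 1-K^{\otimes j}\ge_C\theta(1-I)\qquad\text{on $\X^j$, for every }j\ge1.
\]
Uniformity in $j$ will allow one certificate to be used inside another.

\begin{lemma}[Division]\label{lem:divide}
Let $0<\delta<1$ and $J\ge2$. Suppose that $J$ independent copies of $U$ are jointly injective on $\X$ with probability at least $1/2$. Suppose also that
\[
 (1-K^{\otimes j})(1-\delta-K^{\otimes j})\ge_C0\qquad(j\ge1).
\]
Then $K$ is $\big(\delta/10,\ 32C\delta^{-2}\log(2J)+3\big)$-certified.
\end{lemma}
\begin{proof}
Fix $j$ and write $L=K^{\otimes j}$. The entrywise power $L^i$ is a restriction of $K^{\otimes ij}$, so the hypothesis applies to it. Every power of $L$ has cost at most one. With $p=(1-\delta)/(2-\delta)$, we obtain, for $1\le i\le r$,
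\begin{equation}\label{eq:step}
 pL^{r-i}+(1-p)L^{r+i}-L^r
 =\frac{L^{r-i}(1-L^i)(1-\delta-L^i)}{2-\delta}\ge_C0.
\end{equation}

Put $\beta=1-2p\ge\delta/2$ and $\alpha=\beta/2$. Start a random walk at $r=1$. From $r$, move down by $i=\lceil\alpha r\rceil$ with probability $p$, and up by $i$ otherwise. Let $\tau$ be the first time that $r=0$ or $r\ge J$.

A step multiplies $u=r+1/\alpha$ by $1\pm s$, where $s=i/u\in[\alpha/2,\alpha]$. The expected increase of $\log u$ is at least $\beta s-s^2\ge\delta^2/32$. Up to time $\tau$, $u$ is at most $2J$ times its initial value. Optional stopping gives
\[
 \E\tau\le32\delta^{-2}\log(2J).
\]
A step multiplies $1/u$ in expectation by $(1-\beta s)/(1-s^2)\le1$. Hence $\Pr(r_\tau=0)\le1/(1+\alpha)$, and $\pi:=\Pr(r_\tau\ge J)\ge\delta/5$. Summing \eqref{eq:step} with the expected numbers of visits as weights gives
\begin{equation}\label{eq:walk}
 1-L\ge_{C\E\tau}\E(1-L^{r_\tau}).
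\end{equation}

Fix $r\ge J$. For each of the $j$ arguments, couple two $r$-tuples of i.i.d.\ views so that at least one tuple is injective. This is possible because each is injective with probability at least $1/2$. Use independent couplings for different arguments. The two resulting joint views $V,V'$ have agreement kernel $L^r$ and satisfy $E_VE_{V'}=I$. Therefore
\[
 1-L^r-\tfrac12(1-I)=\tfrac12\E(1-E_V)(1-E_{V'})\ge_20.
\]
It follows that $\E(1-L^{r_\tau})\ge_2\frac\pi2(1-I)\ge_1\frac\delta{10}(1-I)$. Combine this with \eqref{eq:walk}.
\end{proof}

\subsection{The exponent at bounded depth}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $b=\lfloor\log_2d\rfloor-k\ge\frac12\log_2d$. Map a matrix $X\in\F_2^{k\times b}$ to the unit vector
\[
 \phi(X)=2^{-(k+b)/2}\big((-1)^{u^\top Xv}\big)_{u\in\F_2^k,\ v\in\F_2^b},
\]
padded with zeros to dimension $d$. There are $2^{kb}\ge d^{k/2}$ such vectors. Their Gram matrix is the agreement kernel $K$ of the view $X\mapsto u^\top X$, for uniform $u$.

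Take independent uniform $u,u'$. The vectors $u,u',u+u'$ are pairwise independent, and agreement on two of their views implies agreement on the third. Hence
\[
 \E(1-E_u)(1-E_{u'})(1-E_{u+u'})=1-3K+2K^2=2(1-K)(\tfrac12-K).
\]
The left side has cost at most eight. The same identity holds for $K^{\otimes j}$, using an independent pair $(u,u')$ for each argument.

Moreover, $k+1$ uniform vectors span $\F_2^k$ with probability at least $1/2$, by a union bound over hyperplanes. Lemma~\ref{lem:divide} shows that $K$ is $(1/20,O(\log k))$-certified. Thus
\[
 \|\phi(X)-\phi(X')\|^2=2(1-K)\ge_{O(\log k)}\tfrac1{10}(1-I).
\]
Corollary~\ref{cor:shatter} applies with margin $1/\sqrt{160}>1/13$.
\end{proof}

\subsection{A graph with locally certified expansion}
Let $\F$ be a field with $q\ge4$ elements, and let $\Gamma=(\F^2)^{\otimes k}$. For independent uniform $v_0,\ldots,v_k\in\F$, put
\begin{equation}\label{eq:generator}
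 s=v_0\,(1,v_1)\otimes\cdots\otimes(1,v_k).
\end{equation}
This is uniform on a multiset of $q^{k+1}$ generators.

\begin{lemma}[Certified expansion]\label{lem:expand}
Attach an arbitrary view to each $g\in\Gamma$, with kernel $E_g$. For uniform $g$ independent of $s$, put $Y=\E E_g$ and $P=\E E_gE_{g+s}$. If $k/(q-1)\le\lambda\le1$, then for every $j\ge1$,
\[
 Y^{\otimes j}-P^{\otimes j}\ge_{k9^q}(1-\lambda)Y^{\otimes j}(1-Y^{\otimes j}).
\]
\end{lemma}
\begin{proof}
First take $j=1$, and put $t=q-1$. For $0\le i\le k$, let
\[
 s_i=u\otimes(1,v_{i+1})\otimes\cdots\otimes(1,v_k),\qquad
 H_i=\E(E_g-E_{g+s_i})^2,
\]
where $u$ is uniform in $(\F^2)^{\otimes i}$. Then $H_0=2(Y-P)$ and $H_k=2Y(1-Y)$.

Fix $i<k$. Take independent uniform $u_0,u_1\in(\F^2)^{\otimes i}$. Put $e_0=(1,v_{i+1})$, $e_1=(0,1)$, and $w=(1,v_{i+2})\otimes\cdots\otimes(1,v_k)$. For nonzero $\alpha,\beta\in\F$, define
\begin{align*}
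 a_\alpha&=g+(\alpha u_0\otimes e_0+\alpha^{-1}u_1\otimes e_1)\otimes w,\\
 b_\beta&=g+(\beta u_0\otimes e_1+\beta^{-1}u_1\otimes e_0)\otimes w.
\end{align*}
Their difference factors as
\[
 a_\alpha-b_\beta=(\alpha u_0-\beta^{-1}u_1)\otimes(e_0-\alpha^{-1}\beta e_1)\otimes w,
\]
which has the law of $s_i$. Since $e_0,e_1$ is a basis, the differences $a_\alpha-a_{\alpha'}$ and $b_\beta-b_{\beta'}$ for distinct indices have the law of $s_{i+1}$. Each point is uniform and independent of these differences.

For real numbers $A_\alpha,B_\beta$, with $t$ of each,
\[
 \Big(\sum_\alpha A_\alpha-\sum_\beta B_\beta\Big)^2
 =\sum_{\alpha,\beta}(A_\alpha-B_\beta)^2
 -\sum_{\{\alpha,\alpha'\}}(A_\alpha-A_{\alpha'})^2
 -\sum_{\{\beta,\beta'\}}(B_\beta-B_{\beta'})^2.
\]
Substituting the kernels and averaging gives
\[
 H_i-(1-1/t)H_{i+1}
 =\E\Big(\frac1t\sum_\alpha E_{a_\alpha}-\frac1t\sum_\beta E_{b_\beta}\Big)^2
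 \ge_{9^t}0,
\]
by Lemma~\ref{lem:cost}(b). Chaining these inequalities yields
\[
 H_0\ge_{k9^t}(1-1/t)^kH_k\ge_4(1-\lambda)H_k.
\]
Divide by two to obtain the claim.

For general $j$, work in $\Gamma^j$ with joint views. Make all random choices independently in the $j$ components, keeping the indices $\alpha,\beta$ common. The calculation is unchanged and still involves only $2t$ views.
\end{proof}

\subsection{Lengthening a certified code}
The agreement kernel of a binary linear code is that of a uniformly random coordinate. The code is \emph{$(\theta,C)$-certified} if this kernel is. Its \emph{redundancy} is its codimension divided by its length.

\begin{lemma}[Exhaustive checking]\label{lem:base}
A code of length $n$ and minimum distance at least $\theta n$ is $(\theta,3^n)$-certified.
\end{lemma}
\begin{proof}
Index the coordinates cyclically and choose independent uniform shifts $c_1,\ldots,c_j$. Let view $i$ read coordinate $i+c_l$ of the $l$th codeword, for every $l\le j$. Its kernel satisfies $\E E_i=K^{\otimes j}$, and $\prod_iE_i=I$. By the distance assumption,
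\[
 \frac1n\sum_i(1-E_i)-\theta\Big(1-\prod_iE_i\Big)
\]
has entries in $[0,1]$. Apply Lemma~\ref{lem:cost}(b) and average over the shifts.
\end{proof}

\begin{lemma}[Lengthening]\label{lem:tanner}
For each $\theta\in(0,1]$ there are constants $A_\theta,\ell_\theta$ with the following property. Let $\ell\ge\ell_\theta$ be an integer, and put $k=\lceil\log_2\ell\rceil$. Given a $(\theta,C)$-certified code of length $2^{k^2}$ and redundancy at most $r$, there is a code of length $2^\ell$ and redundancy at most $2r$ that is $\big(\theta^2/80,\ \ell^{A_\theta}(C+1)\big)$-certified.
\end{lemma}
\begin{proof}
Put $\lambda=\theta/4$, and let $q$ be the least power of two with $q-1\ge k/\lambda$. Then $q=O_\theta(k)$. For large $\ell$, the number $q^{k+1}$ divides $2^{k^2}$, and $k^2<\ell$.

Choose an additive surjection from $\Gamma$ onto $\mathcal G=\F_2^{\ell-k^2}$. One exists because $\Gamma$ has dimension at least $2^k\ge\ell$ over $\F_2$. Map the generators \eqref{eq:generator} into $\mathcal G$ and repeat them equally often, obtaining a list $(s(i))$ of length $2^{k^2}$. Lemma~\ref{lem:expand} applies to views indexed by $\mathcal G$, by pulling them back to $\Gamma$.

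The new code has one coordinate for each directed edge $(g,i)$, from $g$ to $g+s(i)$. At every vertex $g$, require both
\[
 \big(x(g,i)\big)_i\qquad\text{and}\qquad\big(x(g-s(i),i)\big)_i
\]
to belong to the given code. The length is $2^\ell$, and counting constraints bounds the redundancy by $2r$.

Let $K$ be the agreement kernel of the new code. Let the view at $g$ consist of both displayed words, and define $Y,P$ as in Lemma~\ref{lem:expand}. We prove the next inequalities for every tensor power, suppressing the superscript $\otimes j$. A random vertex or edge then means $j$ independent ones.

Write $E_{\rm out},E_{\rm in}$ for the kernels of the two words at a vertex, so that $E_g=E_{\rm out}E_{\rm in}$. Apply the given certificate at each vertex and average. This shows
\[
 1-K\ge_C\frac\theta2\,\E\big[(1-E_{\rm out})+(1-E_{\rm in})\big].
\]
The bracket equals $1-E_g+(1-E_{\rm out})(1-E_{\rm in})$. Hence
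\begin{equation}\label{eq:inner}
 1-K\ge_{C+2}\frac\theta2(1-Y).
\end{equation}
If two codewords differ on an edge $e$, their views differ at both of its endpoints $g,g'$. Consequently,
\begin{equation}\label{eq:endpoints}
 (1-2Y+P)-(1-K)=\E\big[(1-E_g)(1-E_{g'})E_e\big]\ge_40.
\end{equation}
Add \eqref{eq:inner}, \eqref{eq:endpoints}, Lemma~\ref{lem:expand}, and $\lambda(1-Y)^2\ge_10$. The terms involving $K$ and $P$ cancel, leaving
\[
 (1-Y)(1-\theta/4-Y)\ge_{C+k9^q+7}0.
\]

With probability at least $1/2$, a sample of $J=\lceil|\mathcal G|\log(2|\mathcal G|)\rceil$ vertices contains every vertex and hence determines the codeword. Lemma~\ref{lem:divide} shows that $Y$ is $(\theta/40,C')$-certified, where
\[
 C'=O_\theta\big(\ell\,(C+k9^q)\big).
\]
By \eqref{eq:inner}, $K$ is $(\theta^2/80,C+2+C')$-certified. Finally, $k9^q=\ell^{O_\theta(1)}$.
\end{proof}

\subsection{Exponential capacity}
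\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Put $\ell_0=\lfloor\log_2d\rfloor$, and $\ell_{i+1}=\lceil\log_2\ell_i\rceil^2$ for $i=0,1,2$. All four numbers tend to infinity with $d$, and
\[
 \ell_3=O\big((\log\log\log\ell_0)^2\big).
\]
Thus $3^{2^{\ell_3}}\le\ell_0$ for large $d$.

For every large length, the Gilbert--Varshamov bound gives a binary linear code with redundancy at most $1/16$ and relative distance at least $1/200$, because the binary entropy of $1/200$ is less than $1/16$. Take such a code of length $2^{\ell_3}$. By Lemma~\ref{lem:base}, it is $(1/200,\ell_0)$-certified.

Apply Lemma~\ref{lem:tanner} three times, with $\ell=\ell_2,\ell_1,\ell_0$. The resulting code has length $n=2^{\ell_0}\ge d/2$ and redundancy at most $1/2$. It therefore has at least $2^{d/4}$ words. It is $(\theta,\ell_0^{O(1)})$-certified for a numerical constant $\theta>0$.

Map each word to its sign vector divided by $\sqrt n$, and pad with zeros to dimension $d$. On these unit vectors,
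\[
 \|x-x'\|^2=4(1-K)\ge_{(\log d)^{O(1)}}4\theta(1-I).
\]
Corollary~\ref{cor:shatter} gives the shattering statement with $\gamma=\sqrt\theta/2$.

Under the uniform law on this set, $\lfloor2^{d/8}/2\rfloor$ samples are distinct with probability at least $3/4$. The two parts of Lemma~\ref{lem:rad} then give $\sup_\mu n_\eps(\mu,D)=2^{\Theta(d)}$.
\end{proof}

\end{document}
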